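\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\NP}{\ensuremath{\textrm{NP}}}

\title{A short proof that planning on binary variables\\
with polytree causal graphs is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Gim\'enez's theorem that plan
existence is \NP-complete for planning domains with binary variables,
unary operators and a polytree causal graph. The reduction dispenses
with the variable and clause gadgets of the original one, and replaces
its two counting arguments by the observation that a list of integers
stays sorted.
\end{abstract}

\section{Introduction}

Deciding whether a propositional planning domain has a valid plan is
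PSPACE-complete \cite{Bylander}. A common way to look for easier cases
is to restrict the \emph{causal graph} \cite{Knoblock}, which records
the variables that may have to be consulted before another one is
changed.

For binary variables and unary operators, Brafman and Domshlak
\cite{BD} gave a polynomial-time algorithm when this graph is a
polytree of bounded indegree, and left the case of unbounded indegree
open. Gim\'enez \cite{Gimenez} proved that case \NP-complete; the
journal version, with Jonsson, is \cite[Section~6]{GJ08}. We know of no
other proof. The reduction uses a two-variable gadget for each variable
of a 3-CNF formula, a two-variable gadget and seven checking operators
for each clause, a global reset operator, and a chain. One counting
argument shows that the chain forces a central variable to change many
times, and another shows that these changes use up the clause gadgets.

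In this note we prove the same theorem with a simpler reduction. We
keep the chain, and feed it from one irreversible bit for each
occurrence of a literal. The new point is that \emph{checking the
$j$-th clause writes the parity of $j$}. Each clause then resets the
central variable for the next one. Moreover, clause numbers can be
followed down the chain, where they stay sorted, and the goal forces
all of them to be present. The gadgets and the reset operator
disappear, and there is no need to count changes. The reduction also
retains the consequence for CP-nets noted in \cite{Gimenez}.

Several ingredients are borrowed. The chain with an alternating goal,
the plan that fills it, and the use of irreversible variables come from
\cite{Gimenez}. Choosing one literal per clause, with no two
complementary, is the idea of Karp's reduction to {\sc Clique}
\cite{Karp}. B\"ackstr\"om and Jonsson \cite[Lemma~4]{BJ} check the
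clauses in order, with one operator per literal, in their proof of a
result of Domshlak and Dinitz on in-stars; there the central variable
has one value for each clause. The argument for membership in \NP\ is
that of \cite[Lemma~1]{BD}, and we give it in full. The only result
that our proof assumes is the \NP-hardness of {\sc Sat}, the
satisfiability problem for CNF formulas \cite{Cook,Karp}.

\section{Definitions}\label{sec:def}

We work in the setting of \cite{Gimenez}, where all variables are
binary and all operators are unary.

A \emph{planning domain} is a tuple $P=(\mathcal{V},\mathcal{O},I,G)$.
Here $\mathcal{V}$ is a finite set of variables with values in
$\{0,1\}$, the \emph{initial state} $I$ assigns values to all of them,
and the \emph{goal} $G$ assigns values to some of them. An
\emph{operator} in $\mathcal{O}$ has the form
$\langle p, v\leftarrow b\rangle$, where $p$ is a set of \emph{prevail
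conditions} $w=c$ on distinct variables other than $v$. It can be
applied when $p$ holds and $v=1-b$, and its only effect is to change
$v$ to $b$. We omit $p$ when it is empty.

A \emph{plan} is a sequence of operators that can be applied in turn
starting from $I$, and its terms are called \emph{actions}. It is
\emph{valid} if $G$ holds at the end. \emph{Plan existence} is the
problem of deciding whether a given domain has a valid plan.

The \emph{causal graph} has vertex set $\mathcal{V}$, and an edge
$w\to v$ whenever some operator that changes $v$ has a prevail
condition on $w$. A \emph{polytree} is a directed graph obtained by
giving one direction to each edge of a forest.

\section{Main result}\label{sec:main}

We reduce from {\sc Sat}. Let $F=C_1\wedge\dots\wedge C_k$ be a CNF
formula with $k\geq 1$ clauses, and write $\overline{\ell}$ for the
negation of a literal $\ell$. The planning domain $P_F$ has a variable
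$u_{j,\ell}$ for each $j$ and each literal $\ell$ of $C_j$, and $k$
further variables $v_1,\dots,v_k$. Every variable starts at $0$, and
the goal is $v_j=j\bmod 2$ for all $j$. There are three kinds of
operators.

\begin{enumerate}
\item[(1.)] For each $u_{j,\ell}$, the \emph{mark}
$\langle u_{j,\ell}\leftarrow 1\rangle$.
\item[(2.)] For each $u_{j,\ell}$, the \emph{test} of the literal
$\ell$ in $C_j$,
\[
T_{j,\ell}=\bigl\langle\,
\{u_{j,\ell}=1\}\cup
\{u_{i,m}=0 \mid i>j \text{ or } m=\overline{\ell}\},\;
v_k\leftarrow j\bmod 2\,\bigr\rangle .
\]
\item[(3.)] For $1\leq i<k$ and $b\in\{0,1\}$, the \emph{copy}
$\langle\{v_{i+1}=b\},\,v_i\leftarrow b\rangle$.
\end{enumerate}

The causal graph consists of the path $v_k\to\dots\to v_1$ and an edge
from each $u_{j,\ell}$ to $v_k$, so it is a polytree (see
Figure~\ref{fig:reduction}).

\begin{figure}[htbp]
\begin{center}
\begin{tikzpicture}[>=stealth,
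  var/.style={circle,draw,inner sep=1pt,minimum size=9mm}]
\node[var] (a) at (0,1.9)   {$u_{1,x}$};
\node[var] (b) at (1.2,1.9) {$u_{1,y}$};
\node[var] (c) at (2.4,1.9) {$u_{2,\overline{x}}$};
\node[var] (d) at (3.6,1.9) {$u_{2,z}$};
\node[var] (e) at (4.8,1.9) {$u_{3,\overline{y}}$};
\node[var] (f) at (6,1.9)   {$u_{3,\overline{z}}$};
\node[var] (v3) at (3,0)   {$v_3$};
\node[var] (v2) at (4.8,0) {$v_2$};
\node[var] (v1) at (6.6,0) {$v_1$};
\foreach \s in {a,b,c,d,e,f} {\draw[->] (\s) -- (v3);}
\draw[->] (v3) -- (v2);
\draw[->] (v2) -- (v1);
\end{tikzpicture}
\end{center}
\caption{The polytree obtained from
$F=(x\vee y)\wedge(\overline{x}\vee z)\wedge
(\overline{y}\vee\overline{z})$.}
\label{fig:reduction}
\end{figure}

No operator undoes a mark, so $u_{i,m}=1$ at all times after an action
$T_{i,m}$. The prevail conditions in (2.) therefore give, in any plan:
\begin{equation}\label{eq:order}
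\text{if $T_{i,m}$ is applied before $T_{j,\ell}$, then $i\leq j$ and
$m\neq\overline{\ell}$.}
\end{equation}
Thus the tested literals are consistent. To see that no clause can be
skipped, we replay the plan without reducing modulo $2$.

\begin{lemma}\label{lemma:tests}
A valid plan for $P_F$ tests a literal in every clause.
\end{lemma}

\begin{proof}
Keep a list of integers $t_1,\dots,t_k$, initially all $0$. At a test
in $C_j$ set $t_k:=j$, and at a copy into $v_i$ set $t_i:=t_{i+1}$.
Then $v_i=t_i\bmod 2$ at all times. By \eqref{eq:order} a test never
decreases $t_k$, and a copy only makes an entry equal to the next one,
so we always have
\[
0\leq t_1\leq t_2\leq\dots\leq t_k\leq k .
\]
When the goal holds, $t_1$ is odd and adjacent entries have different
parities. Hence $0<t_1<\dots<t_k\leq k$, that is, $t_j=j$ for all $j$.
But a number $j\geq1$ can first enter the list only through a test in
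$C_j$.
\end{proof}

\begin{prop}\label{prop:reduction}
The formula $F$ is satisfiable if and only if $P_F$ has a valid plan.
\end{prop}

\begin{proof}
By \eqref{eq:order}, no two literals tested in a valid plan are
complementary, so some truth assignment makes them all true. By
Lemma~\ref{lemma:tests} it satisfies $F$.

Conversely, fix a satisfying assignment and choose a true literal
$\ell_j$ in each $C_j$. The plan has rounds $j=1,\dots,k$. In round $j$
we mark $u_{j,\ell_j}$, apply $T_{j,\ell_j}$, and copy into
$v_{k-1},\dots,v_j$ in this order (there are no copies if $j=k$). The
prevail conditions of the test hold, because the marked variables are
the $u_{i,\ell_i}$ with $i\leq j$, and two true literals are not
complementary. By induction, $v_j,\dots,v_k$ all equal $(j-1)\bmod 2$
when round $j$ begins, so the test and the copies can be applied, and
they change all these variables to $j\bmod 2$. Later rounds leave $v_j$
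alone, so the plan is valid.
\end{proof}

\begin{thm}[Gim\'enez]\label{thm:main}
For planning domains with binary variables, unary operators and a
polytree causal graph, plan existence is \NP-complete.
\end{thm}

\begin{proof}
The domain $P_F$ belongs to this class and can be built in polynomial
time, so Proposition~\ref{prop:reduction} gives \NP-hardness.

For membership in \NP, take a shortest valid plan for any solvable
domain in the class, and let $\lambda(v)$ be the number of times it
changes $v$. Between two consecutive changes of $v$ there is an action
with a prevail condition on $v$, for otherwise we could delete both
changes. That action changes a child of $v$ in the causal graph, so
\[
\lambda(v)\leq 1+\sum_{w\,:\,v\to w}\lambda(w).
\]
The number of directed paths starting at $v$, including the trivial
one, satisfies this recurrence with equality. By induction from the
sinks, it is an upper bound on $\lambda(v)$. In a polytree these paths
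end at distinct vertices, so $\lambda(v)\leq|\mathcal{V}|$. The plan
therefore has at most $|\mathcal{V}|^2$ actions, and it can be guessed
and checked in polynomial time.
\end{proof}

\section{Concluding remarks}

Hardness also holds for total goals. We may add $u_{j,\ell}=1$ to the
goal for every $u_{j,\ell}$, since any plan can finish by applying the
unused marks.

Two operators of $P_F$ with opposite effects have contradictory prevail
conditions. This is clear for copies. Tests with opposite effects have
the form $T_{i,m}$ and $T_{j,\ell}$ with $i<j$, and they disagree on
$u_{j,\ell}$. We can thus read each operator
$\langle p,v\leftarrow b\rangle$ as the statement ``given $p$, the
value $b$ is preferred for $v$''. The result is a binary polytree
CP-net \cite{CP}, whose improving flips are exactly the actions of
$P_F$. Taking the total goal above, we recover the \NP-hardness of
dominance testing for binary polytree CP-nets \cite{Gimenez}, where the
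tables may be partially specified and are given as lists of such
statements.

For a 3-CNF formula with $n$ variables and $k$ clauses, $P_F$ has at
most $4k$ variables and $8k-2$ operators, against $2n+4k-1$ and
$2n+14k-3$ in \cite{Gimenez}. On the other hand, it has $O(k^2)$
prevail conditions in total, where the original has $O(k)$.

The causal graph of $P_F$ is just a star with a path attached, and both
parts must grow unless $\textrm{P}=\NP$. Indeed, binary polytree
domains can be solved in polynomial time when either the indegree
\cite{BD} or the length of directed paths \cite{BJO} is bounded by a
constant. They can also be solved in polynomial time when the number of
prevail conditions per operator is bounded by a constant \cite{GJ12},
so under the same assumption some long operators are unavoidable too.

\end{document}
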